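# Unpredictable performance is suboptimal when answers are sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning model does not output a probability for its final answer. It is sampled repeatedly, and the vote share serves as its self-confidence. Zhang and Hardt (2026) showed that a small performance predictor gains little over the self-confidence of a model that is optimal for its parameter count. We ask what happens when the model is instead optimal for the average compute of one sample, and find that the conclusion reverses. First, on every binary task with label noise, an optimal sampler's self-confidence can be beaten by an amount at least quadratic in the slope of the scaling curve. With more answers, the same bound holds for the sampler's ranked guesses taken together. Under a power law with exponent $\alpha<1$, the guaranteed advantage is polynomially larger than the gain that the predictor's added capacity would explain. Second, the bound is tight up to constants for every $\alpha>0$. Third, we derive two consequences for routing. One calibration statistic of an optimal sampler determines the marginal value of more compute up to a constant factor. And a coin flip between two parameter-optimal models has lower log loss than the optimal model of the same average size.

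## 1 Introduction

A performance predictor estimates whether a model has answered correctly, and the natural baseline is the model's own confidence. Zhang and Hardt (2026) call the improvement over this baseline *excess predictability*. They bound it by the model's suboptimality plus the *capacity gain*, the drop in the best achievable loss from the predictor's added parameters. On their generation tasks, confidence is a vote share among 128 sampled solutions. Repeated sampling adds no parameters, but it does cost compute. Is a model that makes the best use of its compute also hard to predict?

We show that *an optimal sampler must be predictable as long as compute still lowers its loss*. Suppose a sampler is calibrated, and let it skip its computation with probability $\eta$ and guess. This saves a fraction $\eta$ of its compute but raises its log loss only by order $\eta^2$. Reinvesting the saving gives a better sampler. So an optimal sampler must already lean toward cheap guesses, and a predictor can undo the lean.

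### 1.1 Our Contributions

**The slope of the scaling curve forces excess predictability.** We measure suboptimality against the best loss achievable at a given expected compute per sample. The *slope* is the rate at which that loss falls with log compute. For any cheap reference model, we give an explicit predictor with (Theorem 1)

$$
\boxed{\;\textit{excess predictability}+\textit{suboptimality}\;\gtrsim\;\frac{\textit{slope}^{\,2}}{\textit{reducible loss of the reference}}\;}.
$$

The predictor reuses the votes that define self-confidence, and the reference can be a uniform guess. Under a power law with exponent $\alpha$, a predictor with relative overhead $\omega$ recovers at least order $\omega^\alpha$ of the reducible loss. The capacity gain is at most order $\omega$ of it (Corollary 1).

**The bound is tight.** For every $\alpha>0$, we construct tasks with an exactly optimal sampler on which no predictor of the same cost beats our bound by more than a constant factor (Theorem 2).

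**Miscalibration reveals the value of escalation.** A statistic of one optimal sampler bounds the slope from above and below. It also bounds the log-loss benefit of every stronger model without running that model (Theorem 3).

**Random routing beats the parameter floor.** Parameter-optimal models are nearly unpredictable, and for that reason they are inefficient samplers. When $\alpha<1$, a router that ignores the query improves on them by a constant fraction of their reducible loss (Theorem 4).

**Main takeaway.** What predictability says about a model depends on which resource is scarce. Under a budget on sampling compute, beating the vote share is not evidence that the model could be improved.

## 2 Related Work

**Performance prediction.** Zhang and Hardt (2026) prove that recalibration turns excess predictability into an equal reduction in answer loss. Gollakota et al. (2025) show that beating a model's estimate of its own loss amounts to finding a multicalibration violation. Both arguments modify probabilities that the model outputs. One call to a sampler does not reveal these probabilities, so our results are consistent with theirs.

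**Calibration and loss minimization.** Loss optimality implies approximate calibration when post-processing is cheap (Błasiok et al., 2023), and multicalibration at most network sizes (Błasiok et al., 2024). The latter paper also constructs a distribution on which optimal juntas of many sizes fail. Closest to our question, Nakkiran et al. (2025) relate the calibration of vote shares to local loss optimality. They argue that their mechanism need not apply to chain-of-thought reasoning, and they observe miscalibration there. To our knowledge, no earlier result shows that optimality *forces* miscalibration, or determines by how much.

**Contrastive decoding and shrinkage.** Our predictor is a form of contrastive decoding (Li et al., 2023). Chang et al. (2024) justify that method by assuming that logits are linear in log model size. We derive its benefit from optimality instead. Expected compute acts on a sampler much as the lasso penalty acts on regression coefficients (Tibshirani, 1996). Our first-order condition adds a cost term to the one for log-optimal portfolios and mixture likelihoods (Bell and Cover, 1980; Lindsay, 1983). Eaton et al. (2026) also compare a mixture of models with a learning curve, in order to bound disagreement.

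**Model routing and cascading.** Confidence alone need not tell whether a stronger model will help (Jitkrittum et al., 2023). Peale et al. (2026) supply the missing information through higher-order calibration. Theorem 3 obtains an aggregate version from ordinary labels when the weak sampler is optimal.

## 3 Unpredictable Performance is Suboptimal

We first turn the damage done by a cheap guess into a prediction gain. We then show that this damage must be large for a near-optimal sampler. Appendix A contains the proofs.

### 3.1 Problem Definition

A query $X$ has an answer $Y$ among $K\ge2$ options, with conditional law $p(y\mid x)$. A *model* $h$ assigns each query a distribution over answers. Its *answer loss* and *reducible loss* are

$$L_Y(h)=\mathbb E[-\log h(Y\mid X)],\qquad R(h)=L_Y(h)-L_Y(p)=\mathbb E\,\mathrm{KL}(p\,\|\,h).$$

Models may use randomness, independent of $Y$ and of other models given $X$. Losses average over it.

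A *sampler* is a randomized procedure that returns one answer. We write $f(y\mid x)$ for its output law and $L_Y(f)$ for the loss of that law. Its expected compute, averaged over the query and its coins, is $\operatorname{cost}(f)$.

**Assumption 1 (Composition).** A sampler may toss coins and call other samplers. It pays for the calls that it makes. Coins and arithmetic are free, so a uniform guess costs nothing.

Define the *sampling floor*, and the *suboptimality* of a sampler of cost at most $C$, by

$$S^*(C)=\inf\{L_Y(f):\operatorname{cost}(f)\le C\},\qquad \delta_C(f)=L_Y(f)-S^*(C).$$

The floor is non-increasing. It is also convex, because mixing two samplers averages their costs and log loss is convex. For $C>0$, the *slope* $\kappa=\kappa(C)$ is $-C$ times the left derivative of $S^*$ at $C$. By convexity, every sampler $f'$ satisfies

$$L_Y(f')\ge S^*(C)+\kappa\,\big(1-\operatorname{cost}(f')/C\big).\tag{1}$$

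In particular, $\kappa\ge S^*(C)-S^*(2C)$, the gain from doubling compute.

Self-confidence comes from votes. If $n$ independent calls to $f$ return the answer $y$ a total of $N_y$ times, the *vote model* is $F(y\mid x)=(N_y+1)/(n+K)$. For $n=\infty$ we set $F=f$.

Rank the answers $a_1,\dots,a_K$ by decreasing $F$. If the first $k-1$ guesses are wrong, self-confidence in the next one is $F(a_k)/\sum_{j\ge k}F(a_j)$. A *predictor* $g$ is a model that may read $F$. It predicts the correctness of the same guess by $g(a_k)/\sum_{j\ge k}g(a_j)$. Let $E_k$ be its expected improvement in binary log loss, counted only on queries where the $k$th guess is needed. The chain rule gives

$$E(g,F):=\sum_{k=1}^{K-1}E_k=L_Y(F)-L_Y(g).\tag{2}$$

The term $E_1$ is the excess predictability of Zhang and Hardt, and Equation 2 is their exact transfer applied to each guess in turn. For binary tasks, $E=E_1$.

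**Assumption 2 (Label noise).** There is $\nu\in(0,1/2]$ such that $p(y\mid X)\ge\nu$ almost surely for every $y$.

### 3.2 Any Harmful Guess Yields a Predictor

Let $h$ be a second model, and let $F_\eta=(1-\eta)F+\eta h$. If moving toward $h$ hurts, moving away from it should help. Define the *reflected predictor* $g_\eta$ by normalizing the weights

$$w(y\mid x)=\begin{cases}F(y\mid x)&\text{if }F(y\mid x)<F_\eta(y\mid x)\le\nu,\\[2pt] F(y\mid x)^2/F_\eta(y\mid x)&\text{otherwise.}\end{cases}\tag{3}$$

The second case reflects $\log F_\eta$ through $\log F$. The first avoids lowering a probability that is already too small.

**Proposition 1 (Reflection).** Under Assumption 2, any two models $F,h$ of finite loss and any $\eta\in[0,1/2]$ satisfy

$$\boxed{E(g_\eta,F)\ge\big[L_Y(F_\eta)-L_Y(F)\big]-\frac{8\eta^2}{\nu}\big[R(F)+R(h)\big]}.\tag{4}$$

Up to a second-order term, the predictor gains whatever the mixture loses.

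### 3.3 Optimal Samplers are Predictable

A *budget-$Q$ reference* is a model $h$ of finite loss whose mean, over its own randomness, is the law of a sampler of cost at most $Q$. Examples are the uniform distribution, a model whose probabilities can be computed at cost $Q$, and the vote model of a sampler of cost $Q$. Mixing in a cheap reference saves compute, so Equation 1 forces the mixture to lose at first order.

**Theorem 1 (Excess predictability bounded below by the slope).** Under Assumptions 1 and 2, let $f$ have finite loss and cost at most $C$. Let $F$ be its vote model with $n\le\infty$ votes, and let $h$ be a budget-$Q$ reference. Suppose that

$$\gamma:=\kappa(C)\Big(1-\frac QC\Big)-\frac{K-1}{n+1}>0.$$

Then for some $\eta\in[0,1/2]$,

$$\boxed{E(g_\eta,F)+\delta_C(f)\ \ge\ \frac{\nu\,\gamma^2}{64\,R(h)}}.\tag{5}$$

Take $h$ uniform and $n\ge4K/\kappa$. An optimal sampler is then beaten by at least $\nu\kappa^2/(128\log K)$. The predictor that does so has two scalar parameters and reads only the votes. A better reference gives a larger advantage.

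**Corollary 1 (Small predictors exceed their capacity gain).** Under the same assumptions, suppose $S^*(C)-L_Y(p)\asymp C^{-\alpha}$ for $C\ge1$. Let $1\le Q\le C/2$ and $n\ge4K/\kappa(C)$. For every $f$ of finite loss and cost at most $C$, some predictor that reads $F$ and $n$ votes of a sampler of cost at most $Q$ satisfies

$$E(g,F)+\delta_C(f)\gtrsim C^{-\alpha}\Big(\frac QC\Big)^{\alpha},\qquad\text{whereas}\qquad S^*(C)-S^*(C+Q)\lesssim C^{-\alpha}\,\frac QC.$$

The implied constants do not depend on $C$, $Q$, $n$ or $f$.

For $\alpha<1$, the advantage over an optimal sampler exceeds the capacity gain by a factor of order at least $(C/Q)^{1-\alpha}$. The compute analogue of Zhang and Hardt's bound therefore fails on every binary task that meets these conditions.

### 3.4 The Bound is Tight

For a matching upper bound we need a setting where optimal samplers can be identified exactly. Let $X$ be a sequence of fair bits. Samplers are randomized decision trees, and compute is the number of bits read. Let $\mathcal G_Q$ contain all predictors that see $f(\cdot\mid X)$ exactly and read at most $Q$ bits. Let $R_Q$ be the infimum of $R(h)$ over models that read at most $Q$ bits.

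**Theorem 2 (Tightness for every scaling exponent).** Fix $\alpha>0$. For arbitrarily large $C$, there is a binary task with $\nu=1/4$ whose floor satisfies $S^*(C')-L_Y(p)\asymp C'^{-\alpha}$ for all $C'\ge1$. It has a sampler $f$ of cost $C$ with $\delta_C(f)=0$ such that, for every $0\le Q\le C/2$,

$$\boxed{\sup_{g\in\mathcal G_Q}E(g,f)\asymp\frac{\kappa(C)^2}{R_Q}}.\tag{6}$$

The implied constants depend only on $\alpha$.

**Additional results.** Appendix A.4 examines the two restrictions in Theorem 1. First, label noise can be replaced by a lower bound on the vote shares, but it cannot simply be dropped. Second, for $K>2$ the gain can lie entirely in later guesses. The first guess is nevertheless predictable, for any $K$ and without noise, whenever a cheap classifier nearly reproduces it (Proposition 2).

## 4 Miscalibration Prices Escalation

We now draw the consequences for routing. The proofs are in Appendix A.3.

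### 4.1 From Miscalibration to the Value of a Stronger Model

Zhang and Hardt ask how to predict the benefit of escalation without running the strong model. For optimal samplers, we can answer this at the level of the task. Define the *hedge* of $f$ by

$$U(f)=1-\mathbb E\Big[\frac1{K\,f(Y\mid X)}\Big].$$

It vanishes when $f$ has full support and $\Pr(Y=y\mid f(\cdot\mid X))=f(y\mid X)$. For binary tasks, write $c$ for the confidence in the top answer and $Z$ for its correctness. Then the hedge is a weighted measure of underconfidence:

$$U(f)=\mathbb E\Big[(Z-c)\,\frac{2c-1}{2c(1-c)}\Big].$$

Let $\kappa_+\le\kappa$ be the slope defined with the right derivative. It is the marginal value of *additional* compute.

**Theorem 3 (The hedge measures the slope).** Under Assumptions 1 and 2, every sampler of cost at most $C$ with $\delta_C(f)=0$ satisfies

$$\boxed{\kappa(C)\ \le\ U(f)\ \le\ \frac{146}{\nu}\,\kappa_+(C)}.\tag{7}$$

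Moreover, for $M\ge1$, every sampler $f_2$ of cost at most $MC$ satisfies $L_Y(f)-L_Y(f_2)\le\log\big(1+(M-1)U(f)\big)$.

The sampler $f_2$ may be a stronger model or an entire cascade. In particular, an optimal sampler has zero hedge if and only if no larger budget lowers the loss.

The same effect can mislead confidence routing. Let $X=(s,v)$ be two fair bits, where $s$ is free to read and $v$ costs one unit. If $s=1$, then $Y=v$ with probability $0.9$. If $s=0$, then $Y=1$ with probability $0.8$. At $C=1/4$, the optimal sampler has confidence $0.75$ on the first group and $0.8$ on the second. At escalation rate $1/2$, confidence routing escalates the more accurate group and captures error mass $0.05$. A free router that reads $s$ captures $0.10$.

### 4.2 Random Routing Beats the Parameter Floor

We return to the setting of Zhang and Hardt. There, a model $f_P^*$ attains the lowest answer loss $L_Y^*(P)$ among models with at most $P$ parameters. Combining models by fixed arithmetic uses the sum of their parameters, plus one for each scalar constant.

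Consider a router that ignores the query. It samples its answer from $f^*_{\omega P}$ with probability $\eta$ and from $f_P^*$ otherwise. Its answers have law $m=(1-\eta)f_P^*+\eta f^*_{\omega P}$, and it uses at most $\bar P=(1-\eta+\eta\omega)P$ parameters on average.

**Theorem 4 (A coin flip beats the optimal model of the same average size).** Under Assumption 2, suppose $L_Y^*(P)=L_Y(p)+AP^{-\alpha}$ for all large $P$, with $A>0$ and $0<\alpha<1$. Set $\omega=(\alpha\nu/1024)^{1/(1-\alpha)}$ and $\eta=16\omega$. For all large $P$,

$$\boxed{L_Y(m)\le L_Y^*(\bar P)-2\alpha\omega\,AP^{-\alpha}}.\tag{8}$$

The proof reads Proposition 1 in the other direction. A small predictor gains little on $f_P^*$, so mixing in a small model loses little. The improvement is a small fraction of the reducible loss, but that fraction does not shrink with scale.

## 5 Conclusion

Optimality for a parameter budget limits excess predictability, while optimality for sampling compute guarantees it. The guaranteed amount is set by the slope of the scaling curve and the quality of a cheap reference, and it cannot be improved beyond constants. Improving a sampler therefore need not remove the value of a separate predictor.

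**Limitations and further directions.** Our results are theoretical, and we have not optimized their constants. They concern log loss, so Theorem 4 does not claim higher accuracy. The budget is on expected compute, since skipping saves nothing under a hard limit per sample. For $K>2$, Theorem 1 controls the ranked guesses together. It remains open whether the first guess alone must be predictable at most budgets. A natural experiment is to train reasoning models on answer likelihood with a length penalty and compare their hedge with the measured slope.

## A Proofs and Additional Results

We write $F_y$ for $F(y\mid x)$, and likewise for other distributions.

### A.1 Proofs for Sections 3.2 and 3.3

**Proof of Proposition 1.** The case $\eta=0$ is trivial, so let $\eta>0$ and write $m=F_\eta$. Finite loss and Assumption 2 give $F_y>0$ almost surely. Using $\log\sum_yw_y\le\sum_yw_y-1$ and $\sum_yF_y=\sum_ym_y=1$,

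$$E(g_\eta,F)\ge\mathbb E\sum_y\Big[p_y\log\frac{w_y}{F_y}-w_y+F_y\Big],\qquad L_Y(m)-L_Y(F)=\mathbb E\sum_y\Big[p_y\log\frac{F_y}{m_y}+m_y-F_y\Big].$$

We compare the two sums term by term.

If $F_y<m_y\le\nu$, the first summand is zero. The second is negative, because $t-p_y\log t$ decreases on $(0,p_y]$ and $\nu\le p_y$.

Otherwise $w_y=F_y^2/m_y$, and the second summand exceeds the first by

$$\frac{(m_y-F_y)^2}{m_y}=\eta^2\big(\sqrt{h_y}-\sqrt{F_y}\big)^2\cdot\frac{\big(\sqrt{h_y}+\sqrt{F_y}\big)^2}{m_y}.$$

If $h_y\le F_y$, then $m_y\ge F_y/2$, so the last fraction is at most $8\le4/\nu$. If $h_y>F_y$, then $m_y>\nu$, so it is again at most $4/\nu$.

Finally, $\sum_y(\sqrt{p_y}-\sqrt{q_y})^2\le\mathrm{KL}(p\|q)$ for every distribution $q$. Hence $\mathbb E\sum_y(\sqrt{h_y}-\sqrt{F_y})^2\le2R(h)+2R(F)$, which gives Equation 4. ∎

**Proof of Theorem 1.** Write $\delta=\delta_C(f)$ and $\varepsilon=(K-1)/(n+1)$, and let $\bar h$ be the mean of $h$. A binomial count satisfies $\mathbb E[1/(N_y+1)]\le1/((n+1)f_y)$. Therefore

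$$\mathbb E[1/F_y\mid X]\le(1+\varepsilon)/f_y,\qquad R(F)\le R(f)+\varepsilon,\tag{9}$$

where the second bound follows from the first by Jensen's inequality. Both are trivial for $n=\infty$.

*Step 1: the mixture loses at first order.* Let $\eta'=\eta(1+\varepsilon)/(1+\eta\varepsilon)$, which lies in $[\eta,1]$. Apply Jensen's inequality to the votes and the randomness of $h$, given $(X,Y)$:

$$
\begin{aligned}
L_Y(F_\eta)-L_Y(F)&=-\mathbb E\log\Big(1-\eta+\eta\frac{h_Y}{F_Y}\Big)\ge-\mathbb E\log\Big(1-\eta+\eta(1+\varepsilon)\frac{\bar h_Y}{f_Y}\Big)\\
&=L_Y\big((1-\eta')f+\eta'\bar h\big)-L_Y(f)-\log(1+\eta\varepsilon).
\end{aligned}
$$

The mixture in the last line is a sampler of cost at most $(1-\eta')C+\eta'Q$. By Equation 1, its loss is at least $S^*(C)+\eta\kappa(1-Q/C)$. Thus

$$L_Y(F_\eta)-L_Y(F)\ge\eta\gamma-\delta.$$

*Step 2: bound the second-order term.* Convexity and Equation 1 give

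$$R(h)\ge R(\bar h)\ge S^*(C)-L_Y(p)+\kappa(1-Q/C).$$

So $\gamma\le R(h)$, and Equation 9 yields $R(F)\le R(h)-\gamma+\delta$. If $\delta\ge\gamma$, then $\eta=0$ satisfies Equation 5, whose right side is at most $\gamma$. Otherwise $R(F)\le R(h)$.

*Step 3: choose the mixing weight.* Proposition 1 now gives

$$E(g_\eta,F)+\delta\ge\eta\gamma-16\eta^2R(h)/\nu.$$

Taking $\eta=\nu\gamma/(32R(h))\le1/2$ proves Equation 5. ∎

**Proof of Corollary 1.** Choose a constant $M$ so large that multiplying any budget $C\ge1$ by $M$ at least halves $S^*(C)-L_Y(p)$. Convexity gives

$$\frac{S^*(C)-S^*(MC)}{M-1}\le\kappa\le2\big[S^*(C/2)-S^*(C)\big].$$

Hence $\kappa\asymp C^{-\alpha}$, and $S^*(C)-S^*(C+Q)\le\kappa Q/C$ proves the second claim.

For the first, pick a sampler of cost at most $Q$ with reducible loss $O(Q^{-\alpha})$, and let $h$ be its vote model. The mean of $h$ mixes that sampler with a uniform guess, so $h$ is a budget-$Q$ reference. Since $\varepsilon\le\kappa/4$, Equation 9 gives $R(h)\lesssim Q^{-\alpha}$, and we have $\gamma\ge\kappa/4$. Apply Theorem 1. ∎

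### A.2 Proof of Theorem 2

We identify a binary distribution with its probability of the answer $1$. Let $B=2^{1+2/\alpha}>2$, $b_j=\lceil B^j\rceil$ and $a=1/48$. For each *level* $j\ge1$, reserve three blocks of $b_j$ bits, with all blocks disjoint. Let $\chi_{j,1},\chi_{j,2},\chi_{j,3}\in\{\pm1\}$ be their parities.

Fix a large integer $k$ and put $\mu=a2^{-k}/b_k$. Set $d_j=\mu b_j$ for $j\le k$ and $d_j=a2^{-j}$ for $j>k$. Then $d_j\le\min\{\mu b_j,\,a2^{-j}\}$ for every $j$. Define

$$f=\frac12+a\sum_{j\le k}\sum_i2^{-j}\chi_{j,i},\qquad D=\sum_{j\ge1}\sum_id_j\chi_{j,i},\qquad p=f+f(1-f)D.$$

Both $|f-1/2|$ and $|D|$ are at most $1/16$, so $p\in[1/4,3/4]$.

To sample from $f$, select block $(j,i)$ with probability $2a2^{-j}$ for $j\le k$, read it, and output $(1+\chi_{j,i})/2$. With the remaining probability, output a fair coin. The cost is

$$C=6a\sum_{j\le k}2^{-j}b_j\asymp(B/2)^k=4^{k/\alpha}.$$

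*Step 1: the sampler is optimal.* On any run that misses a bit of a block, that block's parity has conditional mean zero. So every sampler $f'$ satisfies

$$\mathbb E[\chi_{j,i}f']=\mathbb E[\chi_{j,i}(f'-\tfrac12)]\le\tfrac12\Pr\big(f'\text{ reads all of block }(j,i)\big).\tag{10}$$

Since $d_j\le\mu b_j$ and the blocks are disjoint, $\mathbb E[Df']\le\frac\mu2\operatorname{cost}(f')$, with equality for $f$. The derivative of the conditional log loss at $f$ is $(f-p)/(f(1-f))=-D$. By convexity,

$$L_Y(f')-L_Y(f)\ge-\mathbb E[D(f'-f)]\ge\tfrac\mu2\big(C-\operatorname{cost}(f')\big).$$

Thus $\delta_C(f)=0$ and $\kappa(C)\ge\mu C/2\ge3a^24^{-k}$.

*Step 2: the floor follows a power law.* As a function of $(f,D)$, the probability $p$ has partial derivatives in $[1/2,3/2]$ and $[1/5,1/4]$, respectively. Flipping one level-$j$ parity from $-1$ to $1$ therefore raises $p$ by between $\frac25a2^{-j}$ and $4a2^{-j}$.

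For the lower bound, this gives $\mathbb E[\chi_{j,1}p]\ge a2^{-j}/5$. By Equation 10, a sampler of cost at most $C'$ has $\mathbb E[\chi_{j,1}f']\le C'/(2b_j)$. Take the least $j$ with $(B/2)^j\ge5C'/a$. Pinsker's inequality and Cauchy–Schwarz give

$$R(f')\ge2\,\mathbb E(p-f')^2\ge2(a2^{-j}/10)^2\gtrsim C'^{-\alpha}.$$

For the upper bound we use a randomized telescoping sum, as in Rhee and Glynn (2015). List the parities by level, and let $p_\ell$ be the conditional mean of $p$ given the first $\ell$ of them. By symmetry $p_0=1/2$. If parity $\ell$ has level $j$, then $|p_\ell-p_{\ell-1}|\le2a2^{-j}$, and we set $\pi_\ell=4a2^{-j}$. These weights sum to at most $1/4$.

Given $J\ge0$, select $\ell\le3J$ with probability $\pi_\ell$, read the first $\ell$ blocks, and output $1$ with probability $\frac12+(p_\ell-p_{\ell-1})/\pi_\ell$. Otherwise output a fair coin. This sampler has law $p_{3J}$ and cost $O(4^{J/\alpha})$, and it is free when $J=0$. Since $|p-p_{3J}|\le6a2^{-J}$ and both lie in $[1/4,3/4]$, we have $R(p_{3J})\lesssim4^{-J}$. Hence $S^*(C')-L_Y(p)\lesssim C'^{-\alpha}$.

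*Step 3: identify what a predictor can see.* Now let $J$ be the largest level with $b_J\le Q$, or zero if there is none. We have $J<k$, because $Q<C<b_k$. Reading all blocks up to level $\max\{J-4,0\}$ takes at most $Q$ bits, so $R_Q\lesssim4^{-J}$.

A predictor in $\mathcal G_Q$ cannot finish any block above level $J$. Given all parities, the law of what it observes therefore depends only on $f$ and the parities at levels at most $J$. Let $\mathcal A$ be the $\sigma$-field that these generate, and let $\bar p=\mathbb E[p\mid\mathcal A]$. No such predictor has lower loss than $\bar p$, so

$$E(g,f)\le\mathbb E\,\mathrm{KL}(\bar p\,\|\,f)\le\mathbb E\frac{(\bar p-f)^2}{f(1-f)}\le\big\|\mathbb E[D\mid\mathcal A]\big\|_2^2.\tag{11}$$

Put $N=2^{k-J}$ and $V_i=\sum_{J<j\le k}2^{k-j}(1+\chi_{j,i})/2$. The three variables $V_i$ are independent and uniform on $\{0,\dots,N-1\}$. The field $\mathcal A$ is generated by $T=V_1+V_2+V_3$ and the parities at levels at most $J$, which are independent of the $V_i$.

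*Step 4: the sum reveals little about the low-order digits.* Fix $J<j\le k$ and write $z=2^{k-j}$. The parity $\chi_{j,1}$ encodes the binary digit of $V_1$ with place value $z$. Let $q$ be the mass function of $V_2+V_3$. It is $N^{-2}$-Lipschitz on $\mathbb Z$. Its positive values are $1/N^2,\dots,N/N^2$, each taken at most twice.

Let $M_t$ count the $v\in\{0,\dots,N-1\}$ with $q(t-v)>0$. Pair each $v$ whose digit is zero with $v+z$. At most $M_t$ pairs contribute, so

$$\big|\mathbb E[\chi_{j,1}\mathbf 1\{T=t\}]\big|\le\frac{M_tz}{N^3},\qquad\Pr(T=t)=\frac1N\sum_vq(t-v)\ge\frac{M_t^2}{4N^3}.$$

Since $T$ takes fewer than $3N$ values,

$$\big\|\mathbb E[\chi_{j,1}\mid T]\big\|_2^2=\sum_t\frac{\mathbb E[\chi_{j,1}\mathbf 1\{T=t\}]^2}{\Pr(T=t)}\le\frac{12z^2}{N^2}.$$

The same holds for the other two parities at level $j$.

*Step 5: add up the levels.* Levels above $k$ contribute nothing to $\mathbb E[D\mid\mathcal A]$. For $j\le k$ we have $d_j\le2a2^{-k}B^{j-k}$. Because $B>2$,

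$$\big\|\mathbb E[D\mid\mathcal A]\big\|_2\lesssim2^{-k}\sum_{j\le J}B^{j-k}+\frac{2^{-k}}N\sum_{J<j\le k}(2/B)^{k-j}\lesssim\frac{2^{-k}}N.$$

Equation 11 gives $E(g,f)\lesssim16^{-k}4^J\lesssim\kappa(C)^2/R_Q$. The reverse inequality is Theorem 1 with $n=\infty$ and a reference that nearly attains $R_Q$. ∎

### A.3 Proofs for Section 4

**Lemma 1 (First-order condition).** Under Assumption 1, let $\operatorname{cost}(f)\le C$ and $\delta_C(f)=0$. For every sampler $f'$ of finite cost and each $\sigma\in\{\kappa,\kappa_+\}$,

$$\mathbb E[f'_Y/f_Y]\le1+\sigma\big(\operatorname{cost}(f')/C-1\big).$$

*Proof.* Equation 1 holds with either slope. Applied to $(1-t)f+tf'$, it gives

$$\frac1t\,\mathbb E\log\big(1+t(f'_Y/f_Y-1)\big)\le\sigma\big(\operatorname{cost}(f')/C-1\big).$$

As $t$ decreases from $1/2$ to $0$, the integrand divided by $t$ increases to $f'_Y/f_Y-1$ and is at least $-2\log2$. Monotone convergence proves the claim. ∎

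The upper bound in Theorem 3 uses a sampler that partly undoes the hedge with a bounded expected number of calls. This needs a Bernoulli factory (Keane and O'Brien, 1994). Ours adapts the restarted random walks of Huber (2016, 2017).

**Lemma 2 (A coin for the reciprocal).** Given a coin of unknown bias $t\in(0,1]$, there is a procedure that uses at most $72/t$ flips in expectation and accepts with probability $\varphi(t)\le\nu/(2t)$. Equality holds when $t\ge\nu$.

*Proof.* For a known $v>0$, generate one step of a random walk as follows. With probability $v/(1+v)$, step down. Otherwise flip the coin, step up on heads, and start over on tails. The odds of down to up are $v/t$, and a step uses at most $1/t$ flips in expectation.

Start the walk at $W=1$. In stage $j\ge1$, use $v_j=\nu\,2^{-2^{1-j}}$ and run until $W$ reaches $0$ or $k_j=3\cdot2^j$. At $0$, accept. At $k_j$, reject with probability $7/8$, and otherwise continue to the next stage from there.

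Within a stage, either $W^2$ or $(k_j-W)^2$ grows by at least one per step in expectation, depending on the sign of the drift. So the stage takes at most $k_j^2$ steps in expectation. The expected total is at most $\sum_{j\ge1}8^{1-j}k_j^2=72$ steps.

Consider the process $(v_j/t)^W$, set to zero on rejection. It is a martingale within each stage. It is also one across stages, because $(v_{j+1}/v_j)^{k_j}=8$. It starts at $\nu/(2t)$ and ends at the indicator of acceptance, so Fatou's lemma gives the inequality. If $t\ge\nu$, the martingale is bounded by one, which gives equality. ∎

**Proof of Theorem 3.** Lemma 1 with a uniform guess gives $U(f)\ge\kappa$.

For the upper bound, define $f'$ as follows. Draw an answer $y$ from $f$. With probability $1/K$, run Lemma 2 on the coin that shows heads when a fresh call to $f$ returns $y$. If it accepts, output another fresh draw from $f$. In all other cases, output $y$.

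Given $X$, the expected number of calls is at most $2+\sum_yf_y\cdot72/(Kf_y)=74$. Calls are independent given $X$, so Wald's identity gives $\operatorname{cost}(f')\le74C$.

Write $s_y=f_y\varphi(f_y)/K$. Then $f'_y=f_y-s_y+f_y\sum_{y'}s_{y'}$, so

$$\sum_yp_y\frac{f'_y}{f_y}-1=\sum_ys_y\Big(1-\frac{p_y}{f_y}\Big)\ge\frac{\nu}{2K}\sum_y\Big(1-\frac{p_y}{f_y}\Big).$$

The inequality holds term by term. If $f_y\ge\nu$, then $s_y=\nu/(2K)$. If $f_y<\nu$, then $s_y\le\nu/(2K)$ and $1-p_y/f_y<0$. The right side has expectation $\nu U(f)/2$, so Lemma 1 gives $\nu U(f)/2\le73\kappa_+$.

For the last claim, Jensen's inequality and Lemma 1 give $L_Y(f)-L_Y(f_2)\le\log(1+(M-1)\kappa)$, and $\kappa\le U(f)$. ∎

**The example in Section 4.1.** Given $s=1$, a sampler of cost at most $1/4$ reads $v$ with probability at most $1/2$. It therefore outputs $v$ with probability at most $3/4$. The loss $-0.9\log t-0.1\log(1-t)$ is strictly convex and decreases on $(0,0.9]$, so $f(v\mid x)=3/4$ is optimal on this group. This is attained by outputting $v$ half of the time and guessing otherwise. On $s=0$, the true law can be sampled for free.

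**Proof of Theorem 4.** Put $r=AP^{-\alpha}$, and apply Proposition 1 to $F=f_P^*$ and $h=f^*_{\omega P}$. The model $g_\eta$ has at most $P+\omega P+2$ parameters. As in Zhang and Hardt's proof, its gain is limited by the floor at that size. For large $P$,

$$E(g_\eta,F)\le L_Y^*(P)-L_Y^*(P+\omega P+2)\le2\alpha\omega r.$$

Also $R(F)+R(h)\le2r\omega^{-\alpha}$. Our constants satisfy $\eta=\alpha\nu\omega^\alpha/64\le1/2$. Equation 4 therefore yields

$$L_Y(m)\le L_Y^*(P)+2\alpha\omega r+\frac{16\eta^2r}{\nu\omega^\alpha}=L_Y^*(P)+6\alpha\omega r.$$

Convexity of the power law and $\omega\le1/2$ give

$$L_Y^*(\bar P)\ge L_Y^*(P)+\alpha r\eta(1-\omega)\ge L_Y^*(P)+8\alpha\omega r.$$

Subtracting proves Equation 8. ∎

### A.4 Label Noise and the First Guess

**Noise can be replaced but not dropped.** The proof of Proposition 1 uses $p_y\ge\nu$ only where $F_y<\nu$. So Proposition 1 and Theorem 1 hold whenever $\max\{p_y,F_y\}\ge\nu$ for all $y$, with $\nu\le1/2$. This covers deterministic tasks on which the vote shares stay away from zero.

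Some such condition is needed. Let $Y$ be a fair bit that costs one unit to read. Then $S^*(C)=-\log\frac{1+C}2$ for $C\le1$, so $\kappa(1)=1/2$. Yet the optimal sampler at $C=1$ has zero loss and cannot be beaten.

**The first guess can be unpredictable when $K>2$.** Let $X=(t,o)$ be uniform on $\mathbb Z_3\times\{\pm1\}$, where each coordinate costs one unit. Give the answers $(t,\,t+o,\,t-o)$ true probabilities $(0.5,\,0.45,\,0.05)$. Let $f$ output $t$ with probability $0.4$, output $t+o$ with probability $0.3$, and guess uniformly otherwise. It has cost $1$ and law $(0.5,\,0.4,\,0.1)$.

The ratios $p_y/f_y$ are $(1,\,9/8,\,1/2)$. An answer chosen after reading $0$, $1$ or $2$ coordinates has conditional mean ratio at most $7/8$, $1$ or $9/8$, respectively. Hence every sampler $f'$ satisfies

$$L_Y(f)-L_Y(f')\le\mathbb E[f'_Y/f_Y]-1\le\big(\operatorname{cost}(f')-1\big)/8.$$

So $f$ is optimal and $\kappa(1)\ge1/8$. Its confidence in its first guess is exactly right, so for $n=\infty$ every predictor has $E_1\le0$.

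In this example, computing the first guess takes the whole budget. A cheaper first guess is always predictable.

**Proposition 2 (Cheap answers have predictable correctness).** Under Assumption 1, let $\operatorname{cost}(f)\le C$ and $\delta_C(f)=0$, and take $n=\infty$. Suppose a classifier of cost $Q\le C$ differs from the top answer of $f$ with probability $d$, and that $\gamma'=\kappa(1-Q/C)-d>0$. Then a predictor that reads $f(\cdot\mid X)$ and this classifier achieves

$$E_1\ge\frac{\gamma'^2}{4(K+1)}.$$

*Proof.* Let $G$ be the event that the two answers agree. Let $c\ge1/K$ be the self-confidence, let $Z$ be the correctness of the top answer, and set $V=\mathbf 1_G(1-Z/c)$.

Lemma 1, applied to the classifier, gives $\mathbb E[\mathbf 1_GZ/c]\le1-\kappa(1-Q/C)$. Hence $\gamma'\le\mathbb EV\le1$ and $\mathbb EV^2\le1+K\,\mathbb E[\mathbf 1_GZ/c]\le K+1$.

Put $\tau=\gamma'/(2K+2)$, and predict correctness with probability $c-\tau\mathbf 1_G(1-c)$. This multiplies the probability of the observed $Z$ by $1+\tau V$, and $\tau V\ge-1/2$. Therefore

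$$E_1=\mathbb E\log(1+\tau V)\ge\tau\gamma'-\tau^2(K+1)=\frac{\gamma'^2}{4(K+1)}.\qquad∎$$
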